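# A Diagnostic Criterion for Conditional Factor Structure with Unrestricted Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of factors in a conditional arbitrage pricing model can be determined without observing investors' information and without a model for the loadings. Loadings may jump at every date, and entry and exit may depend on past returns. The main condition is that the conditional density of the factors is bounded, and bounded away from zero near the origin. With $r$ factors, the frequency of dates on which a set of diversified portfolios moves by less than $\delta$ is then of order $\delta^r$. This yields a consistent estimator of $r$, a chi-square test, and a diagnostic criterion for an omitted factor. For a large cross-section, we find the exact order of the smallest detectable variance of that factor. It is $T^{-2/r}$ for $r\le3$, $(T\log T)^{-1/2}$ for $r=4$, and $T^{-(s+2)/(2s+r)}$ for $r\ge5$, where $T$ is the number of dates and $s>0$ is the smoothness of the factor density. The criterion attains these rates, and no procedure improves on them.

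*JEL Classification:* C12, C14, C23, C38, C58, G12.

*Keywords:* large panel, conditional factor model, unobserved information, number of factors, minimax testing.

## 1 Introduction

Conditional versions of the Arbitrage Pricing Theory (Ross (1976), Chamberlain and Rothschild (1983)) let factor loadings move with the information of investors. The econometrician sees only part of that information. Since Hansen and Richard (1987), this has been regarded as a basic obstacle to testing such models (Cochrane (2005), Chapter 8). It also obscures the number of factors. One factor whose loadings move with $J$ instruments generates up to $J+1$ large eigenvalues in the unconditional covariance matrix.

When a model fails a diagnostic, we therefore want to know whether a factor is missing or the betas are misspecified. Gagliardini, Ossola and Scaillet (2019, GOS) meet this question in their study of US stocks. Their eigenvalue criterion rejects the three-factor Fama–French model with constant betas. It accepts the same factors with betas scaled by the dividend yield, and it also accepts several larger models with constant betas. GOS leave the choice between these explanations open. They also exclude latent loadings driven by stock-specific instruments, on grounds of identification.

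For constant loadings, Bai and Ng (2002), Onatski (2009, 2010) and Ahn and Horenstein (2013) estimate or test the number of factors, and Zeng, Zeng and Zhu (2026) treat missing data. For time-varying loadings, one strand of the literature ties the variation to observed variables (Kelly, Pruitt and Su (2019), Gagliardini and Ma (2019), Chen, Roussanov and Wang (2021), Pelger and Xiong (2022)). In that strand, Chen (2022) allows stock-specific coefficients on observed instruments under a restricted strong convexity condition. A second strand uses windows over which loadings are nearly constant (Su and Wang (2017), Jacod and Podolskij (2013), Fortin, Gagliardini and Scaillet (2022, 2023)). Reiß and Winkelmann (2023) derive optimal detection rates for the rank of a covariance matrix that is smooth in time, and Steck (2026) extends their test to semimartingales. Neither strand covers loadings that move quickly with unobserved information.

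In this paper, we determine the number of conditional factors in that case. Under no arbitrage, the systematic part of excess returns lies in a linear space of dimension $r$. This space moves in an unknown way, but it always contains the origin. The systematic return is small only when all $r$ factors are small together. The frequency of such *quiet dates* reveals $r$, whatever the motion of the space.

Our main results are a criterion that detects a weak additional factor (Proposition 1), a matching lower bound for all procedures (Proposition 2), and a consistent estimator of $r$ (Proposition 3). The detection rate changes form at four factors. The estimator needs no upper bound on $r$ and no relation between the growth rates of the two panel dimensions.

Several ingredients have antecedents. Reading a dimension from small-ball frequencies goes back to Grassberger and Procaccia (1983), and our chi-square statistic has the form of the estimators of Hill (1975) and Levina and Bickel (2004). Admati, Bhattacharya, Pfleiderer and Ross (1986) separate selectivity from unobserved beta timing through the dependence of returns on the realized market return. Graham and Powell (2012) identify common parameters of a random coefficient model from units whose regressors barely move. To our knowledge, the identification of the number of latent conditional factors by a small-ball exponent, and the detection boundary, are new.

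There are costs. We need a condition on the factor density that eigenvalue methods do not need, and Section 4 shows that identification fails without it. Quiet dates are rare when $r$ is large, so the method calls for long or high-frequency samples. We identify the number of factors and not their paths. The paper is theoretical and reports no simulations.

Section 2 sets out the model. Section 3 gives the criterion and the lower bound. Section 4 estimates the number of factors. Section 5 constructs test portfolios from past returns and provides $p$-values. Appendix 1 contains regularity conditions and Appendix 2 the proofs.

## 2 Conditional factor model of asset returns

We observe $n$ stocks at dates $t=1,\dots,T$. The information $\mathcal F_t$ of investors contains the data up to date $t$ and is otherwise arbitrary. The indicator $I_{i,t}$ equals one if stock $i$ is listed in period $t$. It is observed at $t-1$ and may depend in any way on earlier returns. Returns, loadings and errors of unlisted stocks are set to zero.

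In a conditional approximate factor model, absence of arbitrage makes the intercept a linear combination of the loadings (Gagliardini, Ossola and Scaillet (2016)). Absorbing the coefficients of that combination in the factors, we write the vector of excess returns as

$$R_t=\Lambda_tg_t+u_t. \tag{1}$$

The $n\times r$ matrix $\Lambda_t$ is $\mathcal F_{t-1}$-measurable, and $r\ge1$. The first $K$ components of $g_t$ are observed excess returns $f_t$ of traded factors, with $0\le K\le r$. The others are latent. We do not assume stationarity or mixing.

Let $P_t$ be the orthogonal projector on the span of at most $p$ test portfolios, formed at $t-1$ from observed data. Examples are characteristic-managed portfolios and past return vectors. All our statistics are functions of

$$S_t^2=\|f_t\|^2+\frac1nR_t'P_tR_t. \tag{2}$$

The second term is the explained sum of squares of a cross-sectional regression, divided by $n$. We have $S_t=\|A_tg_t+e_t\|$, where

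$$A_t=\begin{pmatrix}(I_K\;\;0)\\ P_t\Lambda_t/\sqrt n\end{pmatrix},\qquad e_t=\begin{pmatrix}0\\ P_tu_t/\sqrt n\end{pmatrix}.$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma_{\min}$ for the smallest singular value. Fix $M\ge1$ and $s\ge0$. The following conditions are imposed at every date.

**Assumption 1.** $\|E[u_tu_t'\mid\mathcal F_{t-1}]\|\le M$.

**Assumption 2.** Given $\mathcal F_{t-1}$ and $u_t$, the vector $g_t$ has a density $\pi_t$ such that $\pi_t\le M$ everywhere and $\pi_t(x)\ge1/M$ for $\|x\|\le1/M$. If $s>0$, then $\pi_t$ belongs to the Hölder class $\mathcal C(s,M)$ of Appendix 1.

**Assumption 3.** $E\|A_t\|\le M$. Moreover, $\sigma_{\min}(A_t)\ge1/M$ on an event $G_t\in\mathcal F_{t-1}$ with $P(G_t^c)\le M/T^2$.

Assumption 1 is the conditional approximate factor structure. It also allows pricing errors with a bounded sum of squares. It implies

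$$E[\|e_t\|^2\mid\mathcal F_{t-1}]\le Mp/n. \tag{3}$$

Assumption 2 holds for every $s$, with a suitable $M$, in standard cases. For example, take conditionally Gaussian or Student factors that are conditionally independent of the errors, with bounded means and covariance eigenvalues bounded above and below. These means and covariances may depend on unobserved information.

Assumption 3 says that the test portfolios are exposed to all factors. It places no restriction on how fast $A_t$ moves. If all factors are observed, then $\sigma_{\min}(A_t)\ge1$ automatically.

We compare two rival models:

- $\mathcal M_1(r)$: Equation (1) holds with Assumptions 1–3.
- $\mathcal M_2(r,v)$: $R_t=\Lambda_tg_t+\theta_th_t+u_t$ holds with Assumptions 1, 3 and 4.

Here $h_t$ is a scalar omitted factor, its loading vector $\theta_t$ is $\mathcal F_{t-1}$-measurable, and $v\in(0,1]$ is its strength. Put $\vartheta_t=(0',\theta_t'P_t/\sqrt n)'$, and let $\tau_t$ be the distance from $\vartheta_t$ to the column space of $A_t$.

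**Assumption 4.**

(i) Assumption 2 holds with $h_t$ added to the conditioning variables.

(ii) Given $\mathcal F_{t-1}$ and $u_t$, the factor $h_t$ has a density bounded by $M$. Moreover, $E[h_t^4\mid\mathcal F_{t-1}]\le M$.

(iii) $\|\vartheta_t\|^2\le Mv$ and $E[1_{G_t}/\tau_t]\le M/\sqrt v$.

Thus $v$ is the order of the average squared omitted loading, as seen by the test portfolios. Part (iii) prevents the omitted loadings from being a combination of the included ones.

## 3 Diagnostic criterion

Define the rate

$$\rho_T=\begin{cases}T^{-2/r},& r\le3\ \text{ or }\ s=0,\\ (T\log T)^{-1/2},& r=4,\ s>0,\\ T^{-(s+2)/(2s+r)},& r\ge5,\ s>0.\end{cases}$$

Let $N(\delta)=\sum_t1\{S_t\le\delta\}$ be the number of quiet dates at level $\delta$. The first part of the criterion checks whether there are too few of them:

$$\xi_1=c_1\delta_*^r-\frac{N(\delta_*)}T,\qquad \delta_*=C_1\big(T^{-2/r}+p/n\big)^{1/2}.$$

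If $r\le3$ or $s=0$, we set $\xi=\xi_1$. Otherwise we also exploit the smoothness of the density. Let $\delta_T=T^{-1/(2s+r)}$, and let $\mathcal D$ be the set of numbers $\delta=2^{-j}\delta_T$, $j=0,1,\dots$, with $\delta^2\ge\delta_TT^{-1/r}$. With the kernel $\Psi$ of Appendix 1, put

$$V=\sum_{\delta\in\mathcal D}\delta^{r-4},\qquad Z_t=\frac1V\sum_{\delta\in\mathcal D}\delta^{-2}\,\Psi(S_t^2/\delta^2),\qquad \xi_2=\frac1T\sum_tZ_t-c_2(\rho_T+p/n).$$

We then set $\xi=\max\{\xi_1,\xi_2\}$.

**Proposition 1.** *Model selection rule: choose $\mathcal M_1(r)$ if $\xi<0$, and conclude that a factor is omitted if $\xi>0$. For every $\alpha\in(0,1)$ there are positive constants $c_1,C_1,c_2,C_*,\epsilon$, depending only on $(r,s,M,\alpha)$, such that, whenever $1/T+p/n\le\epsilon$:*

*(a) $P(\xi<0)\ge1-\alpha$ for every model in $\mathcal M_1(r)$;*

*(b) $P(\xi>0)\ge1-\alpha$ for every model in $\mathcal M_2(r,v)$ with $v\ge C_*(\rho_T+p/n)$.*

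With $r=K$, the rule asks whether any conditioning information can make the observed factors sufficient. With $r=K+k$, it asks whether $k$ further conditional factors are enough.

The mechanism is as follows. An omitted factor pushes returns away from the space spanned by $A_t$ by about $\sqrt v$. It therefore removes most quiet dates at levels below $\sqrt v$, which $\xi_1$ detects. At higher levels it lowers their frequency by a term of order $v\delta^{r-2}$. The kernel retains this term and cancels the contribution of $r$ factors with a smooth density, whatever their loadings.

If $M$ is unknown, we can take $c_1=1/\log T$ and $C_1=c_2=\log T$. The same proof shows that both error probabilities vanish as $T\to\infty$ if $(\log T)^2p/n\to0$ and $v\ge(\log T)^5(\rho_T+p/n)$.

The next result shows that the rate is optimal among all procedures, including those that use the whole panel.

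**Proposition 2.** *Suppose that the range of $P_t$ always contains $r-K+1$ fixed orthonormal vectors, and that $M$ exceeds a constant depending on $(r,s)$. For every $\alpha\in(0,1)$ there is $c>0$ with the following property. If $T\ge2$ and $v\le c(\rho_T+1/n)$, there are a model in $\mathcal M_1(r)$ and a model in $\mathcal M_2(r,v)$ under which the laws of $(f_t,R_t)_{t\le T}$ are within $\alpha$ in total variation. The two error probabilities of any selection rule then sum to at least $1-\alpha$.*

For fixed $p$, the detection boundary is therefore exactly of order $\rho_T+1/n$. For growing $p$, it is of order $\rho_T$ as long as $p/n=O(\rho_T)$. The two models in Proposition 2 are balanced and i.i.d. over time, and the omitted loadings are constant. The difficulty comes from the unobserved variation in the included betas.

The change at $r=4$ has a simple source. A factor of strength $v$ changes the likelihood of one date by a relative amount of order $v/\|g_t\|^2$. The function $\|g\|^{-2}$ is square integrable near the origin of $\mathbb R^r$ only if $r>4$. With fewer than four factors, a handful of very quiet dates carries the information, and smoothness does not help. With more than four, many moderately quiet dates contribute, and the exponent of the rate approaches $1/2$ as $s$ grows.

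## 4 Determining the number of factors

Let $S_{(1)}\le\dots\le S_{(T)}$ be the ordered values of $S_t$. For integers $1\le m<m'\le T$, let $\hat r$ be the integer nearest to

$$\frac{\log(m'/m)}{\log\big(S_{(m')}/S_{(m)}\big)}.$$

The estimated number of omitted factors is $\hat r-K$.

**Proposition 3.** *Under $\mathcal M_1(r)$, with any $s\ge0$, suppose that $m'/m\to\infty$, $m'/T\to0$ and $p/n=O((m/T)^{2/r})$. Then $P(\hat r=r)\to1$. The choice $m=\lceil T\sqrt{p/n}\rceil$, $m'=\lceil\sqrt{mT}\rceil$ meets these conditions for every $r\ge1$ as soon as $T\to\infty$ and $p/n\to0$.*

In particular, $r$ is identified. The same data may have many representations of the form (1), with different information sets, but all those that satisfy Assumptions 1–3 have the same number of factors. A three-factor model with moving betas and a four-factor model with constant betas can thus be told apart without knowing what moves the betas.

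Neither bound on the density can be dropped. Take $K=0$, $s=0$ and $J\ge2$. Let

$$R_t=\Lambda\omega_tx_t+u_t,$$

where $\Lambda'\Lambda/n=I_J$ and the test portfolios span $\Lambda$. Let $\omega_t$ be uniform on the unit sphere of $\mathbb R^J$, let $x_t$ be a symmetric scalar, and let $u_t$ be standard Gaussian, all mutually independent and i.i.d. over time.

If investors learn $\omega_t$ at $t-1$, this is a one-factor model with loadings $\Lambda\omega_t$. If they do not, it is a $J$-factor model with factors $\omega_tx_t$. There are two cases of interest.

- If $x_t$ has density proportional to $|x|^{J-1}e^{-x^2/2}$, then $\omega_tx_t$ is Gaussian. The $J$-factor representation satisfies all assumptions. The one-factor representation fails only the lower bound on the density.
- If $x_t$ is Gaussian, the one-factor representation satisfies all assumptions. The $J$-factor representation fails only the upper bound, since its density is proportional to $\|g\|^{1-J}e^{-\|g\|^2/2}$.

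The no-arbitrage restriction is needed as well. If (1) had a free predictable intercept, we could move a factor into it by adding that factor to $\mathcal F_{t-1}$.

## 5 Implementation and graphical diagnostic tool

### 5.1 Test portfolios from past returns

Past returns provide test portfolios without any observed instrument. We treat both rival models at once. Under $\mathcal M_1(r)$, put $L_t=\Lambda_t$, $x_t=g_t$ and $v=1$. Under $\mathcal M_2(r,v)$, put $L_t=(\Lambda_t,\theta_t/\sqrt v)$ and $x_t=(g_t',h_t)'$. Suppose that $\ell$ presample dates are available, and let $\bar L_t=\ell^{-1}\sum_{j=1}^\ell L_{t-j}$.

**Proposition 4.** *Suppose that the test portfolios include the vectors $(I_{i,t}R_{i,t-j})_{i\le n}$, $j=1,\dots,\ell$. Suppose also that Assumption A.1 in Appendix 1 holds with moment index $q\ge2$, and that*

$$\|L_t\|\le M\sqrt n,\qquad \sigma_{\min}(\bar L_t'L_t/n)\ge1/M \tag{4}$$

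*at all dates. Then, for a constant $C$ depending on $(r,M,q)$,*

$$P\big(\sigma_{\min}(P_tL_t/\sqrt n)<1/(4M^2)\big)\le C(\ell v)^{-q/2}.$$

*If $\ell v\ge T^{4/q}$, Assumption 3 holds with a larger constant $M$, and so does Assumption 4(iii) under $\mathcal M_2(r,v)$.*

Condition (4) asks only that current loadings not be orthogonal to their own moving average. For instance, let $L_t=L+\Delta_t$ with $L'L/n=I$ and $\|\Delta_t\|\le\sqrt n/3$. Then $\sigma_{\min}(\bar L_t'L_t/n)\ge2/9$ for every predictable sequence $\Delta_t$. The deviations may be as large in order as the loadings themselves, may change at every date, and may depend on unobserved stock-specific variables.

In Proposition 4, $v$ is the strength of the omitted factor in the full cross-section. Take $p=\ell=\lceil T^{4/q}/\rho_T\rceil$, which is at most $T$ when $r\ge3$ and $q\ge12$. If $n\ge\ell/\rho_T$, the criterion attains the rate $\rho_T$ with portfolios learned from the data. For $r\ge4$, it suffices that $n\ge2T^{1+4/q}\log T$.

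### 5.2 A test with $p$-values

Let $t_1<\dots<t_m$ be the first $m$ dates with $S_t\le\delta$, and put

$$W=2r\sum_{j=1}^m\log(\delta/S_{t_j}).$$

Set $W=0$ if there are fewer than $m$ such dates.

**Proposition 5.** *Let $s>0$. Suppose that the nonrandom sequences $\delta$ and $m\ge1$ satisfy*

$$T\delta^r/m\to\infty,\qquad m\big(\delta^{s\wedge1}+\delta^{-1}\sqrt{p/n}\big)\to0.$$

*(a) Under $\mathcal M_1(r)$, the total variation distance between the law of $W$ and $\chi^2_{2m}$ tends to zero.*

*(b) If $m\to\infty$, the test that rejects when $W$ is below the $\alpha$-quantile of $\chi^2_{2m}$ is consistent against $\mathcal M_1(r')$ for every $r'>r$.*

The null distribution contains no nuisance parameter. The result covers unbalanced, nonstationary panels with $T/n\to0$.

A graphical counterpart of the scree plot displays $\log S_{(j)}$ against $\log j$ for the quiet dates. By the proof of Proposition 3, $\log S_{(j)}=r^{-1}\log(j/T)+O_p(1)$ in the range considered there. The slope is thus the reciprocal of the number of conditional factors.

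## Appendix 1 Regularity conditions

**Hölder class.** For $s>0$, let $s_0=\lceil s\rceil-1$. A function belongs to $\mathcal C(s,M)$ if its partial derivatives of order at most $s_0$ are bounded by $M$, and those of order $s_0$ are Hölder with exponent $s-s_0$ and constant $M$. Such a function is Hölder with exponent $s\wedge1$. Its Taylor polynomial of degree $s_0$ has remainder $O(\|x\|^s)$, uniformly in the point of expansion.

**Kernel.** For $r\ge4$ and $s>0$, fix a smooth function $\Psi$ supported in $[1/4,1]$ such that

$$\int_{\mathbb R^r}\Psi(\|x\|^2)\|x\|^{2j}dx=0\quad(0\le 2j\le s),\qquad\int_{\mathbb R^r}\Psi'(\|x\|^2)dx=1. \tag{5}$$

Integration by parts in the radius turns the last integral into $-\frac{r-2}2\int\Psi(\|x\|^2)\|x\|^{-2}dx$. Distinct powers of $\|x\|$ are linearly independent on an annulus, so such a $\Psi$ exists.

Put $\phi(z)=\int_{\mathbb R^r}\Psi(\|x\|^2+z)dx$. Then $\phi(0)=0$ and $\phi'(0)=1$, and $\phi'$ and $\phi''$ are bounded on $[0,\infty)$. Hence, for $z\ge0$,

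$$|\phi(z)|\le Cz,\qquad\phi(z)\ge z-Cz^2. \tag{6}$$

The next condition is used only in Proposition 4.

**Assumption A.1.** At all dates, including the presample:

(i) $E[u_t\mid\mathcal F_{t-1}]=0$ and $E[u_tx_t'\mid\mathcal F_{t-1}]=0$;

(ii) $\mathrm{Var}(x_t\mid\mathcal F_{t-1})\ge M^{-1}I$;

(iii) $E[\|x_t\|^{2q}\mid\mathcal F_{t-1}]\le M$ and $E(\|u_t\|/\sqrt n)^{2q}\le M$.

## Appendix 2 Proofs

The letters $c,C$ denote positive constants that depend only on $(r,s,M)$. A subscript $\alpha$ indicates further dependence on $\alpha$.

We discard the dates on which $G_t$ fails, by multiplying each summand at date $t$ by $1_{G_t}$. This changes the statistics with probability at most $M/T$. All bounds for a single date below are stated on $G_t$.

Under $\mathcal M_1(r)$, put $\eta_t=e_t$ and $\mathcal H_t=\sigma(\mathcal F_{t-1},u_t)$. Under $\mathcal M_2(r,v)$, put $\eta_t=e_t+\vartheta_th_t$ and $\mathcal H_t=\sigma(\mathcal F_{t-1},u_t,h_t)$. Let $A_ta_t$ be the projection of $\eta_t$ on the column space of $A_t$, and let $d_t=\|\eta_t-A_ta_t\|$. Put $Q_t=(A_t'A_t)^{-1/2}$ and $J_t=\det Q_t$. Then

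$$\|Q_t\|\le M,\qquad\|a_t\|\le M\|\eta_t\|,\qquad\|A_t\|^{-r}\le J_t\le M^r.$$

We have $S_t^2=\|A_t(g_t+a_t)\|^2+d_t^2$. For any bounded measurable $F$, the substitution $g=\delta Q_tx-a_t$ gives

$$E[F(S_t^2/\delta^2)\mid\mathcal H_t]=\delta^rJ_t\int_{\mathbb R^r}F\big(\|x\|^2+d_t^2/\delta^2\big)\,\pi_t(\delta Q_tx-a_t)\,dx. \tag{7}$$

In particular,

$$P(S_t\le\delta\mid\mathcal H_t)\le C\delta^r\,1\{d_t\le\delta\}. \tag{8}$$

### A.2.1 Proof of Proposition 1

We use two lemmas, which are proved in A.2.6 and A.2.7.

**Lemma 1.** *Under $\mathcal M_1(r)$, for every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ such that*

$$P\big(N(\delta)\ge c_\alpha T\delta^r\big)\ge1-\alpha-M/T$$

*whenever $C_\alpha(T^{-2/r}+p/n)^{1/2}\le\delta\le2/M^2$.*

**Lemma 2.** *Let $r\ge4$ and $s>0$. Under either model, $E[Z_t^2\mid\mathcal H_t]\le CT\rho_T^2$ and*

$$\Big|E[Z_t\mid\mathcal H_t]-\frac{J_t\pi_t(-a_t)}V\sum_{\delta\in\mathcal D}\delta^{r-4}\,\delta^2\phi(d_t^2/\delta^2)\Big|\le C\big(\rho_T+\delta_T^{s\wedge1}d_t^2\big).$$

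By the first bound in Lemma 2 and the orthogonality of martingale differences,

$$E\Big(\frac1T\sum_t\big(Z_t-E[Z_t\mid\mathcal F_{t-1}]\big)\Big)^2\le C\rho_T^2. \tag{9}$$

It suffices to bound each error probability by a fixed multiple of $\alpha$. Take $C_1=C_\alpha$ and $c_1=c_\alpha/2$ from Lemma 1. Take $\epsilon$ small enough that $M/T\le\alpha$ and $\delta_*\le2/M^2$.

**a)** Lemma 1 gives $P(\xi_1\ge0)\le2\alpha$. When $\xi_2$ is used, Lemma 2, (6), (3) and $d_t\le\|e_t\|$ give

$$|E[Z_t\mid\mathcal F_{t-1}]|\le C(\rho_T+p/n).$$

Together with (9), this yields $E|T^{-1}\sum_tZ_t|\le C(\rho_T+p/n)$. Markov's inequality with $c_2=C/\alpha$ proves (a).

**b)** *Step 1: the count.* Let $\nu_t$ be the unit vector along the component of $\vartheta_t$ orthogonal to the columns of $A_t$. Then $d_t\ge|\tau_th_t+\nu_t'e_t|$. Assumption 4(ii) gives

$$P(d_t\le\delta\mid\mathcal F_{t-1},u_t)\le2M\delta/\tau_t.$$

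By (8) and Assumption 4(iii), $EN(\delta_*)\le CT\delta_*^{r+1}/\sqrt v$. Therefore

$$P(\xi_1\le0)\le\frac{C\delta_*}{c_1\sqrt v}\le\alpha\quad\text{if }v\ge C_2(T^{-2/r}+p/n),$$

for a constant $C_2$ depending on $(r,s,M,\alpha)$. Take $C_*\ge\max\{2C_2,1\}$. This proves (b) when $r\le3$ or $s=0$.

In the other cases, it remains to consider $v<C_2(T^{-2/r}+p/n)$. Since $v\ge2C_2p/n$, this forces $v\le2C_2T^{-2/r}$. Then

$$\gamma_T:=\max_{\delta\in\mathcal D}\frac v{\delta^2}+\delta_T^{s\wedge1}\le\frac{2C_2}{\delta_TT^{1/r}}+\delta_T^{s\wedge1}\longrightarrow0.$$

*Step 2: the conditional mean of $Z_t$.* Put $\bar d_t=\tau_t|h_t|$. We have

$$|d_t^2-\bar d_t^2|\le2\bar d_t\|e_t\|+\|e_t\|^2,\qquad\tau_t^2\le Mv,\qquad p/n\le v/C_*.$$

Given $\mathcal F_{t-1}$, the means of $|d_t^2-\bar d_t^2|$, $d_t^2$ and $\bar d_t^4$ are thus at most $CvC_*^{-1/2}$, $Cv$ and $Cv^2$, respectively. Since $\phi$ is Lipschitz, (6) gives

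$$\delta^2\phi(d_t^2/\delta^2)\ge\bar d_t^2-C\bar d_t^4/\delta^2-C|d_t^2-\bar d_t^2|.$$

Given $\mathcal F_{t-1}$, the event $|h_t|\ge1/(4M)$ has probability at least $1/2$. For large $T$, the event $\|\eta_t\|>1/M^2$ has conditional probability at most $Cv\le1/4$. Outside the latter event, $\|a_t\|\le1/M$ and so $\pi_t(-a_t)\ge1/M$. Hence

$$E[\pi_t(-a_t)\bar d_t^2\mid\mathcal F_{t-1}]\ge\tau_t^2/(64M^3).$$

Inserting these bounds in Lemma 2 and using $\rho_T\le v/C_*$, we obtain

$$E[Z_t\mid\mathcal F_{t-1}]\ge cJ_t\tau_t^2-Cv\big(\gamma_T+C_*^{-1/2}\big). \tag{10}$$

*Step 3: averaging over dates.* Put $X_t=1_{G_t}(\|A_t\|+\sqrt v/\tau_t)$. Then $EX_t\le2M$, and $J_t\tau_t^2\ge vX_t^{-(r+2)}$ on $G_t$. Jensen's and Markov's inequalities show that, with probability at least $1-\alpha-M/T$,

$$\frac1T\sum_tJ_t\tau_t^2\ge v\Big(\frac1T\sum_tX_t\Big)^{-(r+2)}\ge v\Big(\frac\alpha{2M}\Big)^{r+2}.$$

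Combine this with (9), (10) and Chebyshev's inequality. With probability at least $1-3\alpha$,

$$\xi_2\ge v\Big[c\Big(\frac\alpha{2M}\Big)^{r+2}-C\gamma_T-CC_*^{-1/2}-\frac{C\alpha^{-1/2}+c_2}{C_*}\Big].$$

The bracket is positive if we choose $C_*$ large and then $\epsilon$ small. ∎

### A.2.2 Proof of Proposition 2

Let $w_0,w_{K+1},\dots,w_r$ be the fixed orthonormal vectors. In both models, all stocks are listed, $f_t$ consists of the first $K$ components of $g_t$, and

$$R_t=\sqrt n\Big(w_0y_t+\sum_{j>K}w_jg_{j,t}\Big)+u_t.$$

Draw $(g_t,b_t,h_t,u_t)$ i.i.d. over time, with independent components:

- $g_t\sim N(0,I_r)$ and $u_t\sim N(0,I_n)$;
- $h_t$ is uniform on $[-1,1]$;
- $b_t\in\mathbb R^r$ has density $\kappa(b)\propto e^{-\langle b\rangle}$, where $\langle b\rangle=(1+\|b\|^2)^{1/2}$.

We take $c$ small enough that $v\le1$.

**a) The model with an omitted factor.** Let $y_t=b_t'g_t+\sqrt v\,h_t$, and reveal $b_t$ to investors at $t-1$. Then $\theta_t=\sqrt{nv}\,w_0$ and $A_t'A_t=I_r+b_tb_t'$. It follows that

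$$\sigma_{\min}(A_t)\ge1,\qquad\|A_t\|=\langle b_t\rangle,\qquad\|\vartheta_t\|^2=v,\qquad\tau_t=\sqrt v/\langle b_t\rangle.$$

The model belongs to $\mathcal M_2(r,v)$ for large $M$.

If $v\le2c/n$, we may add $\sqrt{nv}\,w_0h_t$ to the error. The same data then follow a model in $\mathcal M_1(r)$, and we are done. We may therefore assume $v\le2c\rho_T$.

**b) The model with $r$ factors.** Put $\delta=v^{1/(2+s)}$ and $\varepsilon=\sqrt v/\delta$, so that $\varepsilon^2=\delta^s\le1$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Let $B(x)=\chi(\|x\|)x/\|x\|^2$. This map is smooth, all its derivatives are bounded, and $\|B\|\le1$. Define

$$b_t^*=b_t+\varepsilon h_tB(g_t/\delta),\qquad y_t=b_t^{*\prime}g_t=b_t'g_t+\sqrt v\,h_t\,\chi(\|g_t\|/\delta).$$

Let $\mathcal F_{t-1}$ be generated by $b_t^*$ and by $(b_j^*,g_j,u_j)_{j<t}$. This is a model of the form (1). Assumption 1 is clear, and Assumption 3 holds because $\langle b_t^*\rangle\le\langle b_t\rangle+1$.

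We verify Assumption 2. Put

$$F_b(w)=E[\kappa(b-h_tw)]/\kappa(b),\qquad\|w\|\le1.$$

By Bayes' rule, the density of $g_t$ given $b_t^*=b$ is proportional to $e^{-\|g\|^2/2}F_b(\varepsilon B(g/\delta))$.

The function $\langle\cdot\rangle$ is 1-Lipschitz, and its derivatives of every positive order are bounded. Hence $e^{-1}\le F_b\le e$, and the derivatives of $F_b$ are bounded on the unit ball, uniformly in $b$. Also $F_b(0)=1$, and $F_b$ is even. Thus, uniformly in $b$,

$$|F_b(w)-1|\le C\|w\|^2,\qquad\|\nabla F_b(w)\|\le C\|w\|. \tag{11}$$

Apply the chain rule to $x\mapsto F_b(\varepsilon B(x))-1$. Each term of a derivative contains either two or more factors $\varepsilon$, or one such factor multiplied by $\nabla F_b(\varepsilon B(x))=O(\varepsilon)$. So the function and each of its derivatives are $O(\varepsilon^2)$.

After the rescaling $x=g/\delta$, its Hölder norm of order $s$ is $O(\varepsilon^2\delta^{-s})=O(1)$. The normalizing constant of the density is bounded above and below. Assumption 2 therefore holds for large $M$.

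**c) Distance between the models.** In both models, the data at date $t$ are the same function of $(g_t,y_t,u_t)$, and $u_t$ is independent of $(g_t,y_t)$. The law of $g_t$ is the same, and so is the law of $y_t$ given $g_t=g$ when $\|g\|\ge2\delta$.

For $0<\|g\|<2\delta$, the variable $X=b_t'g/\|g\|$ has the one-dimensional marginal density $\kappa_1$ of $\kappa$. Given $g_t=g$, the variable $y_t/\|g\|$ has the law of $X+\lambda h_t$, where $0\le\lambda\le\sqrt v/\|g\|$ in both models.

Integrating the first bound in (11) shows that, for $\lambda\le1$, the density of $X+\lambda h_t$ differs from $\kappa_1$ by at most $C\lambda^2\kappa_1$. Its squared Hellinger distance from $\kappa_1$ is thus at most $C\lambda^4$. By the triangle inequality, the squared Hellinger distance $H^2$ between the two laws of $(g_t,y_t)$ satisfies

$$H^2\le C\int_{\|g\|\le2\delta}\min\Big\{1,\frac{v^2}{\|g\|^4}\Big\}dg\le C\begin{cases}v^{r/2},& r\le3\ \text{ or }\ s=0,\\ v^2\log(e/v),& r=4,\ s>0,\\ v^2\delta^{r-4}=v^{(2s+r)/(s+2)},& r\ge5,\ s>0.\end{cases}$$

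In each case, $v\le2c\rho_T$ gives $TH^2\le\alpha^2$ for small $c$. The total variation distance between the laws of $T$ independent observations is at most $\sqrt{TH^2}$ (Tsybakov (2009), Section 2.4). ∎

### A.2.3 Proof of Proposition 3

Let $j\in\{m,m'\}$, fix $\alpha\in(0,1)$, and let $\lambda$ be a large constant. By (8) and Markov's inequality,

$$P\big(S_{(j)}\le(j/(\lambda T))^{1/r}\big)\le C/\lambda+M/T.$$

Now take $\delta=(\lambda j/T)^{1/r}$. Since $p/n=O((m/T)^{2/r})$ and $m'/T\to0$, this value lies in the range of Lemma 1 for large $\lambda$ and all large $T$. If also $\lambda c_\alpha\ge1$, the lemma gives $P(S_{(j)}\le\delta)\ge1-\alpha-M/T$.

Hence $\log S_{(j)}=r^{-1}\log(j/T)+O_p(1)$, and

$$\log\big(S_{(m')}/S_{(m)}\big)=r^{-1}\log(m'/m)+O_p(1).$$

Since $m'/m\to\infty$, the ratio that defines $\hat r$ converges in probability to $r$.

For the proposed choice, $m/T\to0$, so that $m'/m\to\infty$ and $m'/T\to0$. Finally, $p/n\le(m/T)^2\le(m/T)^{2/r}$. ∎

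### A.2.4 Proof of Proposition 4

Here constants may also depend on $q$. Write $R_t=L_tDx_t+u_t$, where $D=I$ under $\mathcal M_1(r)$ and $D=\mathrm{diag}(1,\dots,1,\sqrt v)$ under $\mathcal M_2(r,v)$. Put

$$z_t=D^{-1}\,\mathrm{Var}(x_t\mid\mathcal F_{t-1})^{-1}\big(x_t-E[x_t\mid\mathcal F_{t-1}]\big).$$

Assumption A.1 gives $E[R_tz_t'\mid\mathcal F_{t-1}]=L_t$. By the Cauchy–Schwarz inequality, it also gives $E\|R_tz_t'\|_F^q\le C(n/v)^{q/2}$, where $\|\cdot\|_F$ is the Frobenius norm.

For martingale differences $\zeta_j$ with values in a Hilbert space, Burkholder's (1988) inequality states that

$$E\Big\|\sum_j\zeta_j\Big\|^q\le C_q\,E\Big(\sum_j\|\zeta_j\|^2\Big)^{q/2},$$

with $C_q$ independent of the dimension. Apply it to

$$\Gamma_t=\frac1\ell\sum_{j=1}^\ell\big(R_{t-j}z_{t-j}'-L_{t-j}\big).$$

This gives $E\|\Gamma_t\|_F^q\le C(n/(\ell v))^{q/2}$. Hence $\|\Gamma_t\|\le\sqrt n/(2M^2)$, except with probability $C(\ell v)^{-q/2}$.

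On that event, put $U_t=\mathrm{diag}(I_{1,t},\dots,I_{n,t})(\bar L_t+\Gamma_t)$. Its columns are linear combinations of the test portfolios, and $\|U_t\|\le2M\sqrt n$. The rows of $L_t$ for unlisted stocks vanish, so

$$U_t'P_tL_t=U_t'L_t=(\bar L_t+\Gamma_t)'L_t.$$

By (4), the smallest singular value of this matrix is at least $n/(2M)$. Dividing by $\|U_t\|$ gives $\sigma_{\min}(P_tL_t)\ge\sqrt n/(4M^2)$.

Take this last event as $G_t$. Adding rows to a matrix, or deleting columns, does not decrease its smallest singular value. The distance from one column to the span of the others is at least that value. So both $\sigma_{\min}(A_t)$ and, under $\mathcal M_2(r,v)$, $\tau_t/\sqrt v$ are at least $1/(4M^2)$ on $G_t$. The upper bounds on $\|A_t\|$ and $\|\vartheta_t\|$ follow from (4). If $\ell v\ge T^{4/q}$, then $P(G_t^c)\le C/T^2$. ∎

### A.2.5 Proof of Proposition 5

**a)** Let $\mathbb U_r$ be the law on $[0,1]$ with distribution function $y^r$, and let $\omega_r$ be the volume of the unit ball in $\mathbb R^r$.

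For $0\le z\le1$, consider the image of Lebesgue measure under $x\mapsto(\|x\|^2+z)^{1/2}$, restricted to $[0,1]$. It has density $\omega_rry(y^2-z)^{r/2-1}$ on $(\sqrt z,1]$. Its $L^1$ distance from $\omega_r\mathbb U_r$ is at most $C\sqrt z$:

- For $r\ge2$, the density lies below $\omega_rry^{r-1}$ and has mass $\omega_r(1-z)^{r/2}$.
- For $r=1$, the distance equals $2\sqrt z+2\sqrt{1-z}-2(1-\sqrt z)\le4\sqrt z$.

The bound is trivial for $z>1$.

In (7), replace $\pi_t(\delta Q_tx-a_t)$ by $\pi_t(-a_t)$, and then $d_t$ by zero. Take expectations and use (3). Uniformly over Borel sets $\mathcal B\subset[0,1]$,

$$P(S_t/\delta\in\mathcal B\mid\mathcal F_{t-1})=\delta^rJ_t\Big\{\omega_r\,E[\pi_t(-a_t)\mid\mathcal F_{t-1}]\,\mathbb U_r(\mathcal B)+O(\beta)\Big\},$$

where $\beta=\delta^{s\wedge1}+\delta^{-1}\sqrt{p/n}$. By (3) and Assumption 2, the conditional expectation on the right is at least $1/(2M)$ when $p/n$ is small. So, given $\mathcal F_{t-1}$ and $S_t\le\delta$, the law of $S_t/\delta$ is within $C\beta$ of $\mathbb U_r$ in total variation. The factor $J_t$ cancels.

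Call $S_{t_j}/\delta$ the $j$th mark. If the sample ends before $m$ quiet dates occur, complete the marks with independent draws from $\mathbb U_r$. The $t_j$ are stopping times, and the event that the $j$th quiet date has not occurred before $t$ belongs to $\mathcal F_{t-1}$. Summing over the possible values of $t_j$ shows that the law of the $j$th mark, given the previous marks, is within $C\beta$ of $\mathbb U_r$.

Successive couplings then put the joint law of the marks within $Cm\beta\to0$ of $\mathbb U_r^{\otimes m}$. By Lemma 1, the completion is needed with probability tending to zero. Finally, $-2r\log Y\sim\chi^2_2$ when $Y\sim\mathbb U_r$.

**b)** Under $\mathcal M_1(r')$, apply the same coupling with $\mathbb U_{r'}$. With probability tending to one, $W$ is either zero or equal to a variable with the law of $(r/r')\chi^2_{2m}$. Thus $W/(2m)\le r/r'+o_p(1)$. The critical value divided by $2m$ tends to one. ∎

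### A.2.6 Proof of Lemma 1

Let $q_t=1_{G_t}P(S_t\le\delta\mid\mathcal F_{t-1})$. If $\delta^2\ge8Mp/n$, then (3) gives $P(\|e_t\|\le\delta/2\mid\mathcal F_{t-1})\ge1/2$.

On that event, $S_t\le\delta$ whenever $\|A_tg_t\|\le\delta/2$. This ellipsoid has volume $\omega_rJ_t(\delta/2)^r$ and lies in the ball of radius $M\delta/2\le1/M$. Assumption 2 gives $q_t\ge c\delta^r\|A_t\|^{-r}$ on $G_t$.

By Jensen's and Markov's inequalities, with probability at least $1-\alpha/2-M/T$,

$$\sum_tq_t\ge cT\delta^r\Big(\frac1T\sum_t\|A_t\|\Big)^{-r}\ge cT\delta^r\Big(\frac\alpha{2M}\Big)^r=:2c_\alpha T\delta^r.$$

The difference $N(\delta)-\sum_tq_t$ is a sum of martingale differences. By (8), its variance is at most $CT\delta^r$. By Chebyshev's inequality, it exceeds $c_\alpha T\delta^r$ in absolute value with probability at most $C/(c_\alpha^2T\delta^r)$. This is at most $\alpha/2$ for large $C_\alpha$. ∎

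### A.2.7 Proof of Lemma 2

For $r\ge5$, we have $V\ge\delta_T^{r-4}$ and $\rho_T=\delta_T^{s+2}$. For $r=4$, we have $V=|\mathcal D|\ge c\log T$ and $\delta_T^{s+2}=T^{-1/2}$. In both cases,

$$\frac1V\le CT\rho_T^2,\qquad\frac1V\sum_{\delta\in\mathcal D}\delta^{r+s-2}\le\frac{C\delta_T^{r+s-2}}V\le C\rho_T. \tag{12}$$

The term $\Psi(S_t^2/\delta^2)$ vanishes unless $\delta/2<S_t<\delta$. At most one term of $Z_t$ is therefore nonzero, and (8) gives

$$E[Z_t^2\mid\mathcal H_t]\le\frac C{V^2}\sum_{\delta\in\mathcal D}\delta^{r-4}=\frac CV.$$

With (12), this proves the first bound.

For the second bound, apply (7) with $F=\Psi$ and put $z=d_t^2/\delta^2$. Split the integral as

$$\int\Psi(\|x\|^2)\,\pi_t(\delta Q_tx-a_t)\,dx+\int\big[\Psi(\|x\|^2+z)-\Psi(\|x\|^2)\big]\,\pi_t(\delta Q_tx-a_t)\,dx.$$

In the first integral, expand $\pi_t$ around $-a_t$ to degree $s_0$. Monomials of odd degree integrate to zero by symmetry. A monomial of degree $2j$ gives a multiple of $\int\Psi(\|x\|^2)\|x\|^{2j}dx$, which is zero by (5). The first integral is thus $O(\delta^s)$.

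In the second integral, the bracket is bounded by $Cz$ and vanishes for $\|x\|>1$. Replacing the density by $\pi_t(-a_t)$ gives $\pi_t(-a_t)\phi(z)+O(\delta^{s\wedge1}z)$. Hence

$$E[\delta^{-2}\Psi(S_t^2/\delta^2)\mid\mathcal H_t]=\delta^{r-4}J_t\Big\{\pi_t(-a_t)\,\delta^2\phi(d_t^2/\delta^2)+O\big(\delta^{s+2}+\delta^{s\wedge1}d_t^2\big)\Big\}.$$

Sum over $\mathcal D$, divide by $V$ and use (12). ∎
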